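\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Clm}{Claim}[section]

\newcommand{\BigO}{\mathcal O}
\newcommand{\OMD}{\texttt{OMD}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Bound}{\mathcal R}
\def\*#1{\mathbf{#1}}

\title{Meta-Learning Adversarial Bandits with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Balcan, Khodak, Harris, and Wu (2022), which bounds the regret of a meta-algorithm that initializes and tunes online mirror descent across bandit tasks.
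Earlier proofs compose separate guarantees for multiplicative weights and for follow-the-leader on non-convex losses, the latter obtained by a coupling argument.
Ours applies Taylor's inequality twice, telescopes one potential, and rounds the comparator to the grid.
It uses no result from online learning, and it attains the original bound with a better constant and a smaller grid.
We correct a parameter setting and a tail term in the printed statement, and prove that both corrections are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that sees only the outcomes of its own actions often has to solve many related problems.
A retailer, for example, tests prices anew in every market it enters, and would like each test to start from what the earlier ones revealed.
{\em Meta-learning} under {\em bandit feedback} asks how much can be gained in this way.

\citet{balcan2022meta} study this question for adversarial losses.
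They run online mirror descent (OMD) on each of $T$ tasks of $m$ rounds, start it at the mean of the previously estimated optima, and draw its hyperparameters from a grid by multiplicative weights.
Their main structural result, Theorem~3.1, says that this method competes with the best fixed initialization and hyperparameters on a sequence of upper bounds on the regret of OMD.
They derive their guarantees for multi-armed and linear bandits from it.
The upper bounds need not be convex in the initialization, and to deal with this the proof imports a chain of results about follow-the-leader.
Is any of that chain needed?

We show that it is not.
Fix a grid point $\theta$ with step-size $\eta$, regularizer $\phi$, current initialization $\*x_t$, and current probability $\*p_t(\theta)$, and let $\alpha$ be the meta-step-size.
The potential
\begin{equation}\label{eq:potential}
\Phi_t=\frac{(t-1)\phi(\*x_t)}\eta-\frac{\log\*p_t(\theta)}\alpha
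\end{equation}
accounts for both updates of the algorithm.
When its differences are summed, the loss of the best initialization appears as a boundary term.
Our contributions are the following:
\begin{enumerate}[noitemsep]
\item We prove the theorem from Taylor's and Markov's inequalities (Theorem~\ref{thm:meta}; the complete proof is Appendix~\ref{app:meta}).
One term of the bound shrinks by a factor of 8, and the grid needs $\BigO(\sqrt T)$ points per dimension in place of $\BigO(\sqrt{mT})$.
\item We show that the printed statement is false if read literally.
In particular, its bound holds in general when the algorithm's parameter $\rho$ is halved, and can fail otherwise.
Section~\ref{ssec:compare} lists the differences between the two statements.
\item For multi-armed bandits, we show that averaging the hyperparameters instead of sampling them makes the bound hold with probability one.
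\end{enumerate}

\section{Related work}

The proof of \citet{balcan2022meta} cites a regret bound for multiplicative weights, a concentration lemma, and Proposition~B.1 of \citet{khodak2019adaptive}.
That proposition carries the non-convexity.
It rests on the be-the-leader lemma, a stability lemma for strongly convex losses, and a coupling of the given losses with strongly convex ones that have the same leaders.
Applying it also requires a Lipschitz constant for the Bregman divergence in its second argument.
\citet{osadchiy2022online} studied the multi-armed case concurrently in the same framework.
The subsequent joint paper \citep{khodak2023meta} keeps the same follow-the-leader lemma and adds a third online learner for the step-size.
We know of no other proof of the theorem.

The running mean on its own has more direct analyses, and these are the closest precedents for ours.
\citet{azoury2001relative} analyze it through Bregman divergences for exponential families.
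For proper losses, \citet{luo2024optimal} combine be-the-leader with a stability bound, and \citet{fichtl2026calibeating} sharpen the be-the-leader part to an identity using an online formula for the Bregman variance.
Our inequality~\eqref{eq:mean} is a one-sided relative of such formulas, but it needs neither a split into leader and stability terms nor a law of total variance.
We obtain it from the smoothness step familiar from the method of \citet{frank1956algorithm}.
Our inequality~\eqref{eq:mgf} is the lemma of \citet{hoeffding1963probability}, and its uses for exponential weights \citep[Chapter~2]{cesa2006prediction} and for martingales \citep{azuma1967weighted} are standard.
Each ingredient is thus classical.
Our contribution is to show that together they replace all of the machinery above.

\section{Learning the regularizers with one potential}\label{sec:setup}

There are $T$ tasks, each with $m$ rounds of linear losses over an action set whose convex hull $\overline\K\subset\R^d$ is compact.
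The meta-learner chooses how to run OMD on task $t$ and then receives an estimate $\hat\ell_t\in\R^d$ of that task's total loss.
We follow the notation of \citet{balcan2022meta}.

\subsection{The base-learner and its upper bounds}\label{ssec:mirror}

The base-learner has an initialization $\*x$ and hyperparameters
\[
\theta=(\eta,\beta,\varepsilon)\in\Theta^\ast=(0,\infty)\times[\underline\beta,\overline\beta]\times[\underline\varepsilon,\overline\varepsilon],
\]
where the last two intervals lie in $[0,1]$.
Here $\eta$ is the step-size, $\beta$ selects a strictly convex {\bf regularizer} $\phi_\beta$ on $\overline\K$, and $\varepsilon$ selects a convex set $\K_\varepsilon\subset\overline\K$ on which $\phi_\beta$ is twice differentiable.
The {\bf Bregman divergence} of $\phi$ is $B_\phi(\*x\|\*y)=\phi(\*x)-\phi(\*y)-\langle\nabla\phi(\*y),\*x-\*y\rangle$.

Let $\OPT_\varepsilon(\ell)\in\K_\varepsilon$ minimize $\langle\ell,\cdot\rangle$ over $\K_\varepsilon$, with $\OPT_\varepsilon(\*0)$ the minimizer of the regularizer.
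Write $\hat{\*x}_t^{(\theta)}=\OPT_\varepsilon(\hat\ell_t)$ and $\bar{\*x}^{(\theta)}=\frac1T\sum_{t=1}^T\hat{\*x}_t^{(\theta)}$.
Given constants $G_\beta\ge1$ and $C\ge0$ and an {\bf offset} $r\ge0$, define
\begin{equation}\label{eq:rub}
U_t^{(r)}(\*x,\theta)=\frac{B_{\phi_\beta}(\hat{\*x}_t^{(\theta)}\|\*x)+r^2D^2}\eta+(\eta G_\beta^2+C\varepsilon)m,
\end{equation}
where $D\ge1$ satisfies $B_{\phi_\beta}(\*x\|\*y)\le D^2$ for all $\beta,\varepsilon$ and $\*x,\*y\in\K_\varepsilon$.
The losses to be learned are the {\bf regret-upper-bounds} $U_t=U_t^{(0)}$.
The benchmark is $U^\ast=\inf_{\*x,\theta}\sum_{t=1}^TU_t(\*x,\theta)$, taken over $\theta\in\Theta^\ast$ and all $\*x\in\overline\K$ at which the divergence is defined.

Set $G=\max_\beta G_\beta$ and $M=G/\min_\beta G_\beta$.
Let $S$ bound $\|\nabla^2\phi_\beta\|_2$ on $\K_\varepsilon$ for all $\beta,\varepsilon$, and let $K$ be the Euclidean diameter of $\overline\K$.
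Finally, let $L\ge1$ be a Lipschitz constant in $(\beta,\varepsilon)$, for the maximum norm and for all sequences of estimates, of both $G_\beta^2$ and the {\bf task-similarity}
\begin{equation}\label{eq:V}
V_\theta^2=\frac1T\sum_{t=1}^T\phi_\beta(\hat{\*x}_t^{(\theta)})-\phi_\beta(\bar{\*x}^{(\theta)}).
\end{equation}

\subsection{The meta-algorithm and its guarantee}\label{ssec:algo}

Algorithm~\ref{alg:meta} is that of \citet{balcan2022meta}, with the input they call $\rho$ renamed $r$.
The {\bf $k$-grid} is the product of the uniform grids of $k\ge2$ points, endpoints included, on $[\underline\eta,\overline\eta]$, $[\underline\beta,\overline\beta]$, and $[\underline\varepsilon,\overline\varepsilon]$.
A singleton interval contributes one point.

\begin{algorithm}[!t]
\DontPrintSemicolon
\KwIn{finite $\Theta\subset\Theta^\ast$, meta-step-size $\alpha>0$, offset $r\ge0$}
$\*p_1\gets$ uniform distribution on $\Theta$\;
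$\*x_1^{(\theta)}\gets\OPT_\varepsilon(\*0)$ for each $\theta=(\eta,\beta,\varepsilon)\in\Theta$\;
\For{task $t=1,\dots,T$}{
draw $\theta_t=(\eta_t,\beta_t,\varepsilon_t)\sim\*p_t$\;
$\hat\ell_t\gets\OMD_{\eta_t,\beta_t}(\*x_t^{(\theta_t)})$\tcp*{play the task}
\For{$\theta\in\Theta$}{
$\*x_{t+1}^{(\theta)}\gets\frac1t\sum_{s\le t}\hat{\*x}_s^{(\theta)}$\tcp*{running mean}
$\*p_{t+1}(\theta)\gets\*p_t(\theta)\exp\big(-\alpha U_t^{(r)}(\*x_t^{(\theta)},\theta)\big)$\tcp*{multiplicative weights}
}
normalize $\*p_{t+1}$\;
}
\caption{\label{alg:meta}The meta-algorithm of \citet{balcan2022meta}.}
\end{algorithm}

\begin{Thm}\label{thm:meta}
Fix $\rho>0$ and an integer $k\ge1+2L\sqrt T$.
Let $W=Cm+2DG\big(\frac1\rho+M\big)\sqrt m$ and
\begin{equation}\label{eq:bound}
\Bound=W\sqrt{6T\log k}+\frac{SK^2G\sqrt m}{\rho D}(1+\log T)+\rho DGT\sqrt m.
\end{equation}
There are $\alpha,\underline\eta,\overline\eta\in(0,\infty)$ for which Algorithm~\ref{alg:meta}, run on the $k$-grid with any offset $r\in[0,\rho/2]$, has the following properties.
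\begin{enumerate}[label=(\alph*)]
\item For all estimates $\hat\ell_1,\dots,\hat\ell_T$, however they are generated,
\[
\sum_{t=1}^T\E_{\theta\sim\*p_t}U_t(\*x_t^{(\theta)},\theta)-U^\ast\le\Bound.
\]
\item Suppose the estimates are a fixed sequence or, more generally, that each $\hat\ell_t$ is independent of $\theta_t$ given the earlier tasks.
Then the regret $\sum_{t=1}^TU_t(\*x_t^{(\theta_t)},\theta_t)-U^\ast$ has expectation at most $\Bound$.
For each $\delta\in(0,1)$, with probability at least $1-\delta$ it is at most $\Bound+W\sqrt{\frac T2\log\frac1\delta}$, and the added term can be dropped if $k\ge1/\delta$.
\end{enumerate}
\end{Thm}
\begin{proof}[Proof sketch]
The running mean moves a fraction $1/t$ of the way to the new optimum, and we expand $\phi_\beta$ to second order along this step.
We also expand the logarithm of the normalizer of the weights.
The two inequalities combine into one in which the potential~\eqref{eq:potential} telescopes, so the algorithm competes with every grid point at its best initialization.
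To compete with all of $\Theta^\ast$ we round the step-size upward, which can only decrease the singular factor $1/\eta$.
The second expansion also gives the tail bound.
\end{proof}

\subsection{Comparison with the original statement}\label{ssec:compare}

The bound of \citet[Theorem~3.1]{balcan2022meta}, which we call the {\bf printed bound}, is \eqref{eq:bound} with its middle term multiplied by 8, for some $k=\BigO(\lceil\sqrt{mT}\rceil)$.
Theorem~\ref{thm:meta} therefore attains it with the same algorithm for every $\rho>0$.
The statements differ in four other respects.

\paragraph{The offset.}
The original takes $r=\rho$.
Applying Theorem~\ref{thm:meta} with $2\rho$ in place of $\rho$ covers this choice.
It raises the last term of \eqref{eq:bound} by $\rho DGT\sqrt m$ and lowers the first by $\frac{DG}\rho\sqrt{6mT\log k}$, which gives the following.
\begin{Cor}\label{cor:literal}
With offset $r=\rho$, the printed bound holds once its last term is doubled.
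It holds unchanged whenever $\rho^4T\le6\log k$, and in particular for the choice $\rho=T^{-1/4}$ suggested in \citep{balcan2022meta}.
\end{Cor}
For general $\rho$, some correction is unavoidable.
\begin{Clm}\label{clm:offset}
There are a problem and a $\rho>0$ such that, for $T$ large, $r=\rho$, $k=\BigO(\sqrt{mT})$, and any $\alpha,\underline\eta,\overline\eta$, the expected regret on some fixed sequence of estimates exceeds the printed bound.
\end{Clm}

\paragraph{The expectation.}
The original averages over the draws $\theta_t\sim\*p_t$ and treats the estimates as given.
Parts (a) and (b) cover the two ways of making this precise.
In a bandit task $\hat\ell_t$ may well depend on $\theta_t$.
Part (a) still holds in that case, but by Claim~\ref{clm:sampling} no general bound on the sampled losses is available.

\paragraph{The tail.}
The original tail term has $W/\sqrt m$ where ours has $W$.
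For any fixed $\delta$, part (b) gives even that version, by taking $k\ge1/\delta$.
To cover all $\delta$ with one grid the factor $\sqrt m$ is needed, and it does appear in \citep{khodak2023meta}.
\begin{Clm}\label{clm:sampling}
There are a problem and a $\rho>0$ such that, for $m=T$ large, $k=\BigO(\sqrt{mT})$, and any $r,\alpha,\underline\eta,\overline\eta$:
(i) estimates $\hat\ell_t$ that depend on $\theta_t$ can force the regret above the printed bound with probability one;
(ii) the original tail bound fails for some fixed sequence and some $\delta$.
\end{Clm}

\paragraph{The constant $L$.}
The original defines $L$ through $\phi_\beta(\OPT_\varepsilon(\ell))$ alone, but its discretization step also uses it for $G_\beta^2$ and for $\phi_\beta$ at the mean.
We state this regularity explicitly, as do \citet{khodak2023meta}.
Without it, $G_\beta$ could dip at a single value of $\beta$ that lies on no uniform grid.
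In both statements $L$ affects only the choice of $k$.

\section{Multi-armed bandits}\label{sec:mab}

For multi-armed bandits the dependence of $\hat\ell_t$ on $\theta_t$ can be made harmless.
Here $\overline\K$ is the simplex, $\varepsilon\in(0,1)$ is fixed, $\K_\varepsilon=\{\*x\in\overline\K:\min_a\*x(a)\ge\varepsilon/d\}$, and $\underline\beta>0$.
The regularizer is the negative Tsallis entropy $\phi_\beta(\*x)=\sum_a\frac{\*x(a)-\*x(a)^\beta}{1-\beta}$ \citep{abernethy2015fighting}, extended to $\beta=1$ by continuity, and $G_\beta^2=d^\beta/\beta$.
All grid points then share one initialization $\*x_t$.
In this setting $U_t$ is convex in the coordinates $(\log\frac\eta\beta,\beta)$, so we can use the usual device of playing the weighted average of the experts.

\begin{Cor}\label{cor:mab}
In this setting, use the parameters of Theorem~\ref{thm:meta} and replace the draw in Algorithm~\ref{alg:meta} by $\beta_t=\E_{\theta\sim\*p_t}\beta$ and $\eta_t=\beta_t\exp(\E_{\theta\sim\*p_t}\log\frac\eta\beta)$.
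Then $\sum_{t=1}^TU_t(\*x_t,\theta_t)-U^\ast\le\Bound$, however the estimates are generated.
\end{Cor}

\section{Conclusion}

The structural theorem for meta-learning adversarial bandits follows from two Taylor expansions, one telescoping sum, and a rounding step.
Non-convexity of the divergences plays no role, because the argument uses only the convexity and smoothness of the regularizer.
The proof also shows that the offset is unnecessary, since $r=0$ is allowed.

We have not re-derived the application-specific rates of \citet{balcan2022meta}.
Doing so requires handling the dependence of the estimates on the sampled hyperparameters.
Corollary~\ref{cor:mab} does this for the Tsallis family, and we leave general self-concordant barriers open.

\begin{thebibliography}{12}

\bibitem[Abernethy et~al.(2015)]{abernethy2015fighting}
J.~Abernethy, C.~Lee, and A.~Tewari.
Fighting bandits with a new kind of smoothness.
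In {\em Advances in Neural Information Processing Systems}, 2015.

\bibitem[Azoury and Warmuth(2001)]{azoury2001relative}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of distributions.
{\em Machine Learning}, 43:211--246, 2001.

\bibitem[Azuma(1967)]{azuma1967weighted}
K.~Azuma.
Weighted sums of certain dependent random variables.
{\em T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Balcan et~al.(2022)]{balcan2022meta}
M.-F. Balcan, K.~Harris, M.~Khodak, and Z.~S. Wu.
Meta-learning adversarial bandits.
arXiv:2205.14128, 2022.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006prediction}
N.~Cesa-Bianchi and G.~Lugosi.
{\em Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Fichtl et~al.(2026)]{fichtl2026calibeating}
M.~Fichtl, C.~Guzm\'an, and N.~A. Mehta.
Calibeating for general proper losses: A Bregman divergence approach.
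arXiv:2605.17269, 2026.

\bibitem[Frank and Wolfe(1956)]{frank1956algorithm}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
{\em Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Khodak et~al.(2019)]{khodak2019adaptive}
M.~Khodak, M.-F. Balcan, and A.~Talwalkar.
Adaptive gradient-based meta-learning methods.
In {\em Advances in Neural Information Processing Systems}, 2019. arXiv:1906.02717.

\bibitem[Khodak et~al.(2023)]{khodak2023meta}
M.~Khodak, I.~Osadchiy, K.~Harris, M.-F. Balcan, K.~Y. Levy, R.~Meir, and Z.~S. Wu.
Meta-learning adversarial bandit algorithms.
In {\em Advances in Neural Information Processing Systems}, 2023. arXiv:2307.02295.

\bibitem[Luo et~al.(2024)]{luo2024optimal}
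H.~Luo, S.~Senapati, and V.~Sharan.
Optimal multiclass U-calibration error and beyond.
arXiv:2405.19374, 2024.

\bibitem[Osadchiy et~al.(2022)]{osadchiy2022online}
I.~Osadchiy, K.~Y. Levy, and R.~Meir.
Online meta-learning in adversarial multi-armed bandits.
arXiv:2205.15921, 2022.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

\begin{proof}
Write $A=DG\sqrt m$, $u_t(\theta)=U_t^{(r)}(\*x_t^{(\theta)},\theta)$, and $\mu_t=\E_{\theta\sim\*p_t}u_t(\theta)$.
Assume $\rho\le2$; the degenerate case $\rho>2$ is treated at the end.
Set
\[
\underline\eta=\frac{\rho D}{2G\sqrt m},\qquad
\overline\eta=\frac{MD}{G\sqrt m},\qquad
\alpha=\frac1W\sqrt{\frac{24\log k}T},
\]
so that $0\le u_t\le A\big(\frac2\rho+\frac\rho2+M\big)+Cm\le W$ on the grid.
Our tool is Taylor's inequality: if $f''\le c$ between $0$ and $s$, then $f(s)\le f(0)+sf'(0)+cs^2/2$.

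\medskip\noindent{\bf Two expansions.}
Fix $\theta=(\eta,\beta,\varepsilon)\in\Theta$, drop the superscripts $(\theta)$, and write $\phi=\phi_\beta$.
For all $t\ge1$ we have $\*x_t,\hat{\*x}_t\in\K_\varepsilon$ and $\*x_{t+1}=\*x_t+\frac1t(\hat{\*x}_t-\*x_t)$.
Taylor's inequality for $f(s)=\phi(\*x_t+s(\hat{\*x}_t-\*x_t))$ at $s=1/t$ gives
$t\phi(\*x_{t+1})\le t\phi(\*x_t)+\langle\nabla\phi(\*x_t),\hat{\*x}_t-\*x_t\rangle+\frac{SK^2}{2t}$, that is,
\begin{equation}\label{eq:mean}
B_\phi(\hat{\*x}_t\|\*x_t)\le\phi(\hat{\*x}_t)+(t-1)\phi(\*x_t)-t\phi(\*x_{t+1})+\frac{SK^2}{2t}.
\end{equation}
Next take $f(s)=\log\E_{\*p_t}e^{su_t}$.
Its second derivative is the variance of $u_t\in[0,W]$ under the distribution proportional to $\*p_te^{su_t}$, hence at most $W^2/4$.
So
\begin{equation}\label{eq:mgf}
\log\E_{\*p_t}e^{su_t}\le s\mu_t+s^2W^2/8\qquad\text{for all }s\in\R.
\end{equation}

\medskip\noindent{\bf Telescoping.}
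At $s=-\alpha$, the update rule shows that the left side of \eqref{eq:mgf} equals $-\alpha u_t(\theta)-\log\frac{\*p_{t+1}(\theta)}{\*p_t(\theta)}$.
Therefore
\begin{equation}\label{eq:weights}
\mu_t\le u_t(\theta)+\frac1\alpha\log\frac{\*p_{t+1}(\theta)}{\*p_t(\theta)}+\frac{\alpha W^2}8.
\end{equation}
Substituting \eqref{eq:mean} into $u_t(\theta)$ and writing $\Phi_t=\frac{t-1}\eta\phi(\*x_t)-\frac1\alpha\log\*p_t(\theta)$, we get
\[
\mu_t\le\Phi_t-\Phi_{t+1}+\frac{\phi(\hat{\*x}_t)+r^2D^2}\eta+(\eta G_\beta^2+C\varepsilon)m+\frac{SK^2}{2\eta t}+\frac{\alpha W^2}8.
\]
Sum over $t$, using $\Phi_1\le\frac3\alpha\log k$, $\Phi_{T+1}\ge\frac T\eta\phi(\bar{\*x})$, $\eta\ge\underline\eta$, and $r\le\rho/2$.
With $F(\theta)=V_\theta^2/\eta+(\eta G_\beta^2+C\varepsilon)m$, this yields, for every $\theta\in\Theta$,
\begin{equation}\label{eq:grid}
\sum_{t=1}^T\mu_t\le TF(\theta)+W\sqrt{\tfrac32T\log k}+\frac{SK^2G\sqrt m}{\rho D}(1+\log T)+\frac{\rho AT}2.
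\end{equation}

\medskip\noindent{\bf Rounding.}
For any $\theta\in\Theta^\ast$ and any $\*x$, the definition of the divergence gives
\[
\frac1T\sum_{t=1}^TB_{\phi_\beta}(\hat{\*x}_t\|\*x)=V_\theta^2+B_{\phi_\beta}(\bar{\*x}\|\*x).
\]
Divergences are nonnegative, so $U^\ast\ge T\inf_{\Theta^\ast}F$.
Taking $\*x=\bar{\*x}$ shows $0\le V_\theta^2\le D^2$.
Hence $\partial_\eta F\ge G^2m/M^2-D^2/\eta^2\ge0$ for $\eta\ge\overline\eta$, and the infimum may be restricted to points $\theta'=(\eta',\beta',\varepsilon')$ with $\eta'\le\overline\eta$.
Given such a point, round $\eta'$ up and $\beta',\varepsilon'$ down to obtain $\theta\in\Theta$.
With $h=\frac1{k-1}$, the step-size grows by at most $\underline\eta+h\overline\eta$ and the other coordinates fall by at most $h$.
Since $D,G,L\ge1$,
\[
F(\theta)-F(\theta')
\le\frac{Lh}{\underline\eta}+(\underline\eta+h\overline\eta)G^2m+\overline\eta Lhm
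\le\frac{\rho A}2+LhW
\le\frac{\rho A}2+\frac W{2\sqrt T}.
\]
Insert this into \eqref{eq:grid}.
As $\log k\ge1$ and $\frac12+\sqrt{3/2}\le\sqrt6-\sqrt{1/2}$, we obtain
\begin{equation}\label{eq:sure}
\sum_{t=1}^T\mu_t-U^\ast\le\Bound-W\sqrt{\tfrac T2\log k}.
\end{equation}
This proves (a), because $U_t\le U_t^{(r)}$.

\medskip\noindent{\bf Sampling.}
Let $Z=\sum_{t=1}^T(u_t(\theta_t)-\mu_t)$.
Under the hypothesis of (b), $\theta_t$ has law $\*p_t$ given $\hat\ell_t$ and the earlier tasks.
So $\E Z=0$, and applying \eqref{eq:mgf} to one task at a time gives $\E e^{sZ}\le e^{s^2W^2T/8}$.
Markov's inequality with $s=\frac1W\sqrt{\frac8T\log\frac1\delta}$ shows that $Z\le W\sqrt{\frac T2\log\frac1\delta}$ with probability at least $1-\delta$.
Adding $Z$ to both sides of \eqref{eq:sure} proves all of (b).

\medskip\noindent{\bf The case $\rho>2$.}
Keep $\alpha$ and take $\underline\eta=\overline\eta=D/(G\sqrt m)$.
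The offset now cancels when $\*p_{t+1}$ is normalized, so we may assume $r=0$, and then $0\le u_t(\theta)\le2A+C\varepsilon m\le W$.
Sum \eqref{eq:weights} at a grid point with $\varepsilon=\underline\varepsilon$ and use $U^\ast\ge C\underline\varepsilon mT$ to get $\sum_t\mu_t-U^\ast\le2AT+W\sqrt{\frac32T\log k}$.
This implies \eqref{eq:sure}, and (a) and (b) follow as before.
\end{proof}

\section{Proofs of Claims~\ref{clm:offset} and~\ref{clm:sampling}}

These examples are not used in the proof of Theorem~\ref{thm:meta}.
In both, $\underline\varepsilon=\overline\varepsilon=C=0$, the set $\K_0=\overline\K$ is the unit disc in $\R^2$, and $\beta$ ranges over $[0,1]$.
Each $\phi_\beta$ is a positive definite quadratic form, so $B_{\phi_\beta}(\*z\|\*x)=\phi_\beta(\*z-\*x)$ and $\*x_1=\*0$.
Any unit vector $\*z$ can be made the estimated optimum $\hat{\*x}_t$ by taking $\hat\ell_t=-\*z$.

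\begin{proof}[Proof of Claim~\ref{clm:offset}]
Let $m=1$ and $\phi_\beta(\*x)=s_\beta\big(\*x(1)^2+500^2\*x(2)^2\big)$.
Choose a Lipschitz function $s_\beta\in[10^{-4},1]$ that attains $10^{-4}$ and equals $1$ outside $(0,\frac1{20})$.
Choose a Lipschitz function $G_\beta\in[1,5]$ that equals $5$ on $[0,\frac1{20}]$ and $1$ on $[\frac1{10},1]$.
Then $D=1000$ and $G=5$.
For $\rho=3\cdot10^{-4}$ we have $\rho^2D^2=0.09$, and the printed bound is $1.5T+o(T)$.

Consider the sequences $\hat{\*x}_t=(-1)^t\*e_i$, where $\*e_1,\*e_2$ are the standard basis vectors.
On each of them $B_{\phi_\beta}(\hat{\*x}_t\|\*x_t)=c_t\phi_\beta(\*e_i)$, where $c_t=1$ for odd $t$ and $c_t=(\frac t{t-1})^2$ for even $t$.
The comparator $\*x=\*0$ with $s_\beta=10^{-4}$ shows that $U^\ast\le T/10$ for $i=1$ and $U^\ast\le50T$ for $i=2$.

If the grid has no step-size in $[\frac23,\frac32]$, take $i=2$.
On each task a grid point loses at least $25(\eta+1/\eta)>54$ if $\beta\le\frac1{20}$, and at least $1000$ otherwise.
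The regret is thus at least $4T$.

If the grid has a step-size $\eta_0\in[\frac23,\frac32]$, take $i=1$.
Let $P$ be the set of grid points with $\beta\in(0,\frac1{20})$ and $\eta<\frac2{25}$, and let $Q$ be the set of those with $\beta\ge\frac1{10}$ and $\eta\in[\frac12,\frac32]$.
The $\beta$-grid has at most $\frac{k-1}{20}$ points in $(0,\frac1{20})$ and at least $\frac{9(k-1)}{10}$ in $[\frac1{10},1]$.
Translating the step-sizes below $\frac2{25}$ so that the largest lands on $\eta_0$ maps them to grid values in $[\frac12,\frac32]$.
Hence $|Q|\ge18|P|$.

On $P$ we have $U_t^{(\rho)}\ge0.09/\eta+25\eta\ge3$, while on $Q$ we have $U_t^{(\rho)}=(c_t+0.09)/\eta+\eta\le2.68+2(c_t-1)$.
Since $c_t\to1$, once $t$ exceeds an absolute constant every point of $Q$ outweighs every point of $P$, whatever $\alpha$ is.
From then on $\*p_t(P)\le\frac1{19}$.
Every grid point outside $P$ has $U_t\ge2$, so the expected regret is at least $(\frac{36}{19}-\frac1{10})T-\BigO(1)$, which exceeds $1.7T$ for large $T$.
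\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:sampling}]
Let $G_\beta=1$ and $\phi_\beta(\*x)=\|\*x\|_2^2+\langle\*w_\beta,\*x\rangle^2$, where $\*w_\beta=(\cos\pi\beta,\sin\pi\beta)$.
Then $D^2=8$, and for $\rho=\frac1{100}$ and $m=T$ large the printed bound is below $0.03T\sqrt m$.
We take every $\hat{\*x}_t$ on the unit circle, where $\phi_0+\phi_{1/2}=3$.
The comparator $\*x=\*0$ with the better of $\beta\in\{0,\frac12\}$ then gives $U^\ast\le T\sqrt{6m}$.

Call a unit vector $\*z$ {\em hard} for task $t$ if $\langle\*w_{\beta_t},\*z\rangle^2\ge\frac34$ and $\langle\nabla\phi_{\beta_t}(\*x_t),\*z\rangle\le0$.
The first condition holds on a third of the circle and is invariant under $\*z\mapsto-\*z$, so at least a sixth of the circle is hard.
A hard $\hat{\*x}_t$ has divergence at least $\frac74$ from $\*x_t$, so $U_t(\*x_t,\theta_t)\ge\sqrt{7m}$.
If every $\hat{\*x}_t$ is hard, the regret is at least $(\sqrt7-\sqrt6)T\sqrt m>0.19T\sqrt m$.
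Estimates that depend on $\theta_t$ can ensure this, which proves (i).

For (ii), draw the $\hat{\*x}_t$ independently and uniformly.
They are all hard with probability at least $6^{-T}$, so by averaging the same holds for some fixed sequence.
At $\delta=7^{-T}$ the original tail term is $\frac W{\sqrt m}\sqrt{\frac T2\log\frac1\delta}=\BigO(T)=o(T\sqrt m)$.
The original tail bound is therefore violated with probability greater than $\delta$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mab}}

\begin{proof}
The Hessian of $\phi_\beta$ at $\*y$ is diagonal with entries $\beta\*y(a)^{\beta-2}$.
Put $s=\log\frac\eta\beta$, $\*v=\hat{\*x}_t-\*x_t$, and $\*y_\tau=\*x_t+\tau\*v$.
Taylor's formula with integral remainder gives
\[
U_t(\*x_t,\theta)=\sum_{a=1}^d\*v(a)^2\int_0^1(1-\tau)\,e^{-s}\,\*y_\tau(a)^{\beta-2}\,\mathrm d\tau+e^sd^\beta m+C\varepsilon m.
\]
This is a nonnegative combination of exponentials of affine functions of $(s,\beta)$, so it is convex in $(s,\beta)$.
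By Jensen's inequality $U_t(\*x_t,\theta_t)\le\E_{\theta\sim\*p_t}U_t(\*x_t,\theta)$.
The distributions $\*p_t$ and initializations $\*x_t$ are functions of the estimates alone, so Theorem~\ref{thm:meta}(a) applies and completes the proof.
\end{proof}

\end{document}
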